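# A Short Proof of Input-to-State Stability for Periodic Event-Triggered and Self-Triggered Control of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) and self-triggered control (STC) save communication by letting a triggering condition decide when data are sent. Gleizer and Mazo studied linear time-invariant (LTI) output-feedback loops with a quadratic triggering condition. They showed that global exponential stability of the unperturbed hybrid model implies exponential input-to-state stability and $\mathcal L_p$ stability with respect to disturbances, measurement noise and the triggering margin. The model permits either decision when the condition holds with equality and, for STC, any earlier transmission. Their proof relies on Lyapunov theory for homogeneous hybrid systems. We give a self-contained proof under the same hypothesis, built on one finite-dimensional compactness argument and an induction. It also shows that every decay rate below the nominal one is retained. An example with a finite maximum inter-event time shows that stability under a single tie-breaking rule would not suffice.

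## 1 Introduction

Event-Triggered Control [12] transmits data over a network only when a condition on the current measurements calls for it. In its periodic version, PETC [6], the condition is checked at equally spaced instants. In STC [14, 10], the controller chooses the next transmission time in advance, typically no later than an event-triggered scheme would. In all these schemes noise affects both the values transmitted and the decision to transmit. The closed loop is discontinuous, and for discontinuous systems nominal stability need not bring any robustness [7].

Gleizer and Mazo [5, Theorem 2] settled this issue for LTI plants under dynamic output feedback: if the hybrid model of the PETC or STC loop is globally exponentially stable (GES) without perturbations, then it is exponentially input-to-state stable (ISS) and $\mathcal L_p$ stable. Theirs is the only proof we know of, and it has three layers:

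1. A change of coordinates and an eigenvector construction show that the perturbed jump sets lie in inflations of the nominal ones.
2. The equivalence theorems of Nešić, Teel, Valmorbida and Zaccarian [11] are invoked, with remarks on why they extend to several jump maps and to the output at hand.
3. Those theorems in turn rest on a homogeneous Lyapunov function, whose existence is a converse theorem of the kind proved in [13].

A more recent ISS result, for continuous conewise linear maps with additive disturbances [2, Theorem 2], also starts from a converse Lyapunov theorem.

Arguments based on trajectories are known in neighboring settings, and we borrow from them. Contraction over a finite horizon is combined with scaling in [8, 9] to bound the effect of noise on homogeneous differential inclusions. Geiselhart and Wirth [4] deduce ISS of discrete-time systems from a decrease inequality over finitely many steps; our induction is a linear instance of their principle. Our compactness step is the classical one behind the Finsler–Debreu lemma on quadratic forms [3] and its version for homogeneous functions [1]. Sampling a PETC loop at its checking instants is done in [6], and treating the triggering margin as an input comes from [5].

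The contribution of this work is a proof of [5, Theorem 2] that needs none of the three layers above. The key observation is that sampled trajectories of a fixed length, *listed together with their inputs*, form a closed cone in a Euclidean space. On the unit sphere of this cone, a trajectory that exceeds twice the nominal bound must have a nonzero input, and hence, by compactness, an input bounded away from zero. This gives a linear gain over a finite horizon. Iterating yields one convolution estimate, from which both ISS and $\mathcal L_p$ stability follow. No result from the works cited is used in the proof. The ellipsoidal STC design, which is the other contribution of [5], is not revisited here.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $(x,y)$ for stacked vectors. A *cone* is a set invariant under multiplication by positive scalars; it need not be convex. Empty sums are zero.

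## 2 Preliminaries

### 2.1 Hybrid signals

A hybrid time domain is a finite or infinite union of pieces $\mathcal I_j=[t_j,t_{j+1}]\times\{j\}$, with $0=t_0\le t_1\le\cdots$. The last piece, if there is one, may be open on the right. A solution of a hybrid system consists of a state $\chi$ and an input $\delta$ on such a domain. On each piece, $\delta$ is locally integrable, $\chi$ is locally absolutely continuous, and the flow equation holds almost everywhere. The jump rule holds from $(t_{j+1},j)$ to $(t_{j+1},j+1)$. Solutions need not be maximal.

**Definition 1 ($\mathcal L_p$ norm, [11]).** Let $\mu$ be the Lebesgue measure on each piece, plus a unit mass at each point $(t_{j+1},j)$ from which a jump occurs. For $p\in[1,\infty]$, $\|\cdot\|_p$ is the norm of $L^p(\mu)$.

This is the norm in [5, Definition 1], with its sum over jumps and its integrals over flows written as one integral.

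### 2.2 Stability notions

**Definition 2 ([11, 5]).** A hybrid system with output $\psi$ is *exponentially ISS* if there are $k,a,g>0$ such that all solutions satisfy
$$|\chi(t,j)|\le\max\{k\,\mathrm e^{-a(t+j)}|\chi(0,0)|,\ g\|\delta\|_\infty\}.$$
It is *GES with rate $a$* if this holds for all solutions with $\delta\equiv0$. It is *$\mathcal L_p$ stable* if there is $g>0$ such that all solutions satisfy $\|\psi\|_p\le g(|\chi(0,0)|+\|\delta\|_p)$.

The models below also contain a timer and a counter. These are not part of $\chi$, and their initial values are arbitrary within their ranges.

## 3 Problem definition and stability results

Consider the plant
$$\dot\xi_{\rm p}=A_{\rm p}\xi_{\rm p}+B_{\rm p}\hat\upsilon+E\omega,\qquad \psi=C_{\rm p}\xi_{\rm p}+\nu,$$
with disturbance $\omega$ and measurement noise $\nu$. It is driven by a discrete-time controller with state $\xi_{\rm c}$, matrices $(A_{\rm c},B_{\rm c},C_{\rm c},D_{\rm c})$ and period $h>0$. The last transmitted output and command are $\hat\psi$ and $\hat\upsilon$. The command that would be computed from a fresh measurement is $\upsilon:=C_{\rm c}\xi_{\rm c}+D_{\rm c}\psi$. The problem is to deduce ISS and $\mathcal L_p$ stability of this loop from GES.

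### 3.1 Triggering mechanism

Let $\zeta:=(\psi,\upsilon)$ and $\hat\zeta:=(\hat\psi,\hat\upsilon)$. The triggering function $\eta$ is any quadratic form in $(\zeta,\hat\zeta)$, the standard choice being
$$\eta=|\zeta-\hat\zeta|^2-\sigma^2|\zeta|^2,\qquad 0\le\sigma<1.\tag{1}$$
PETC transmits at the first check at which $\eta>\epsilon^2$, where $\epsilon$ is a margin, or after $\bar\kappa\in\{1,2,\dots,\infty\}$ periods at the latest.

The hybrid model has state $\chi:=(\xi_{\rm p},\xi_{\rm c},\hat\psi,\hat\upsilon)\in\mathbb R^n$, input $\delta:=(\omega,\nu,\epsilon)$, a timer $\tau$, and a counter $\kappa\in\{1,\dots,\bar\kappa\}$. Between checks only $\xi_{\rm p}$ and $\tau$ change, which we write as
$$\dot\chi=\bar A\chi+\bar B\omega,\qquad\dot\tau=1,\qquad\tau\in[0,h].\tag{2}$$
At $\tau=h$ the timer is reset to zero and one of two jumps occurs:
$$
\begin{aligned}
&\textit{update:}&&\chi^+=(\xi_{\rm p},\,A_{\rm c}\xi_{\rm c}+B_{\rm c}\psi,\,\psi,\,\upsilon),&&\kappa^+=1,&&\text{allowed if }\eta\ge\epsilon^2\text{ or }\kappa=\bar\kappa;\\
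&\textit{hold:}&&\chi^+=(\xi_{\rm p},\,A_{\rm c}\xi_{\rm c}+B_{\rm c}\hat\psi,\,\hat\psi,\,\hat\upsilon),&&\kappa^+=\kappa+1,&&\text{allowed if }\eta\le\epsilon^2\text{ and }\kappa<\bar\kappa.
\end{aligned}\tag{3}
$$
We call (2)–(3) the *PETC model*. The *STC model* differs only in that an update is always allowed, so its solutions include those of every scheme that transmits no later than PETC. For $\bar\kappa=\infty$ the counter and the conditions on it are deleted, and the two models are exactly the two versions of system (15) in [5].

### 3.2 Stability results

Fix either model. We record its behavior from one check to the next.

**Definition 3 (Path).** A *path of length $j\ge0$* is a vector
$$z=(x_0,\dots,x_j,d_0,\dots,d_{j-1}),\qquad x_i\in\mathbb R^n,\quad d_i=(w_i,v_i,\epsilon_i),$$
for which there are an initial counter value and $j$ successive allowed jumps that take $\mathrm e^{\bar Ah}x_i+w_i$ to $x_{i+1}$, with $\nu=v_i$ and $\epsilon=\epsilon_i$, for $i=0,\dots,j-1$.

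Here $w_i\in\mathbb R^n$ stands for the effect of the disturbance over one period. Paths have two properties.

**(P1)** *The paths of a given length form a closed cone.* There are finitely many choices of the initial counter value and the jump types. Each choice compatible with the counter imposes on $z$ only homogeneous linear equations and non-strict inequalities between quadratic forms.

**(P2)** *Any block of consecutive steps of a path is a path.* This holds because the initial counter value is free.

**Lemma 1.** *Let $k>0$ and $0<\rho<\lambda$. Suppose that every path whose inputs $d_i$ are all zero satisfies $|x_j|\le k\rho^j|x_0|$, where $j$ is its length. Then there is $\gamma>0$ such that every path, of any length $j$, satisfies*
$$|x_j|\le 2k\lambda^j|x_0|+\gamma\sum_{i<j}\lambda^{j-i}|d_i|.\tag{4}$$

The proof, in Appendix A, uses only (P1) and (P2). Appendix B adds the behavior between checks and obtains the main result.

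**Theorem 1.** *Consider the PETC model or the STC model, with any quadratic triggering function and any $\bar\kappa\le\infty$. Suppose that this model is GES with rate $a_0$. Then for every $a\in(0,a_0)$ there is $g>0$ such that all its solutions satisfy*
$$|\chi(t,j)|\le g\max\{\mathrm e^{-a(t+j)}|\chi(0,0)|,\ \|\delta\|_\infty\}\tag{5}$$
*on their whole domain, and*
$$\|\psi\|_p\le g\,(|\chi(0,0)|+\|\delta\|_p)\qquad\text{for all }p\in[1,\infty).\tag{6}$$
*In particular, the model is exponentially ISS and $\mathcal L_p$ stable from $(\omega,\nu,\epsilon)$ to $\psi$.*

**Remark 1.** Theorem 1 contains Theorem 2 of [5] and its extension to general quadratic triggering functions [5, Remark 6]. The observability of $(A_{\rm p},C_{\rm p})$ and the negative eigenvalue of the triggering form, both used in the proof there, are not needed. As in [5], GES is a property of the hybrid model with non-strict inequalities. Section 4 shows why this matters.

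**Remark 2.** A constant margin $\epsilon\ne0$ has infinite $\mathcal L_p$ norm on an unbounded domain when $p<\infty$. Estimate (6) is still informative in that case, because it applies with the same $g$ to the restriction of a solution to $t+j\le T$, for every $T$.

## 4 Numerical example

This example can be computed exactly. It illustrates the hypothesis of Theorem 1 and is not used in its proof. Take $h=1$, $\bar\kappa=2$, $\epsilon=0$, the function (1) with $\sigma\in[\tfrac12,1)$, and
$$A_{\rm p}=\begin{bmatrix}\ln2&\pi\\-\pi&\ln2\end{bmatrix},\qquad B_{\rm p}=-\tfrac13A_{\rm p},\qquad C_{\rm p}=I,\qquad E=0,$$
with the static controller $\upsilon=4\psi$. Since $\mathrm e^{A_{\rm p}}=-2I$, one period maps $\xi_{\rm p}$ to $-2\xi_{\rm p}+\hat\upsilon$. After an update with measurement $y$, we have $\eta=17(|\psi-y|^2-\sigma^2|\psi|^2)$.

First consider the loop without noise. After an update at plant state $s\neq0$, the next check finds the state $2s$, and $\eta=17(1-4\sigma^2)|s|^2$. For $\sigma>\frac12$ the loop must hold. The following check finds the state $0$ and forces an update, after which $\chi=0$. Every solution has an update among its first two jumps, so it vanishes from the fourth jump on. Hence the PETC model is GES for $\sigma>\frac12$, with constants independent of $\sigma$. The same is true for $\sigma=\frac12$ if the tie $\eta=0$ is always resolved by holding.

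Now start from $\chi=0$ with constant noise $v\neq0$. The first check gives an update with measurement $v$. An update with measurement $mv$, $m\ge1$, is followed by the measurement $(2m+3)v$. This forces another update whenever $m+3>\sigma(2m+3)$, that is, whenever
$$(2\sigma-1)m<3(1-\sigma).$$

Three facts follow.

1. For $\sigma=\frac12$, every check gives an update and the state diverges, however small $v$ is. GES under one tie-breaking rule therefore does not imply ISS.
2. For $\sigma>\frac12$, the ISS gain is at least $3(1-\sigma)/(2\sigma-1)$, which is unbounded as $\sigma\downarrow\frac12$. The gain thus cannot be bounded in terms of the GES constants and bounds on the system data alone.
3. Without noise, updating at every check doubles the state. GES of the PETC model therefore does not imply GES of the STC model, and the hypothesis must be placed on the model for which the conclusion is wanted.

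## 5 Conclusions

We gave an elementary proof that GES of the hybrid PETC or STC model of an LTI loop with quadratic triggering implies exponential ISS and $\mathcal L_p$ stability. It rests on the fact that finite sampled trajectories, together with their inputs, form closed cones.

The argument has two limitations. It gives no numerical value for the gain, and the example shows that such a value requires more information than the nominal decay estimate. It also relies on periodic checking, so it does not cover continuously monitored triggering or the general homogeneous hybrid systems of [11].

## References

[1] V. Andrieu, L. Praly, and A. Astolfi. Homogeneous approximation, recursive observer design, and output feedback. *SIAM Journal on Control and Optimization*, 47(4):1814–1850, 2008.

[2] J. Daafouz, J. Lohéac, C. Morărescu, and R. Postoyan. Discrete-time conewise linear systems with finitely many switches. arXiv:2406.12530, 2024.

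[3] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20(2):295–300, 1952.

[4] R. Geiselhart and F. R. Wirth. Relaxed ISS small-gain theorems for discrete-time systems. arXiv:1406.3224, 2014.

[5] G. de A. Gleizer and M. Mazo Jr. Self-triggered output-feedback control of LTI systems subject to disturbances and noise. arXiv:2007.02703, 2020.

[6] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel. Periodic event-triggered control for linear systems. *IEEE Transactions on Automatic Control*, 58(4):847–861, 2013.

[7] M. Lazar, W. P. M. H. Heemels, and A. R. Teel. Lyapunov functions, stability and input-to-state stability subtleties for discrete-time discontinuous systems. *IEEE Transactions on Automatic Control*, 54(10):2421–2425, 2009.

[8] A. Levant. Homogeneity approach to high-order sliding mode design. *Automatica*, 41(5):823–830, 2005.

[9] A. Levant, D. Efimov, A. Polyakov, and W. Perruquetti. Stability and robustness of homogeneous differential inclusions. In *IEEE Conference on Decision and Control*, 2016.

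[10] M. Mazo Jr., A. Anta, and P. Tabuada. An ISS self-triggered implementation of linear controllers. *Automatica*, 46(8):1310–1314, 2010.

[11] D. Nešić, A. R. Teel, G. Valmorbida, and L. Zaccarian. Finite-gain $\mathcal L_p$ stability for hybrid dynamical systems. *Automatica*, 49(8):2384–2396, 2013.

[12] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9):1680–1685, 2007.

[13] S. E. Tuna and A. R. Teel. Homogeneous hybrid systems and a converse Lyapunov theorem. In *IEEE Conference on Decision and Control*, 2006.

[14] M. Velasco, J. Fuertes, and P. Martí. The self triggered task model for real-time control systems. In *Work-in-Progress Session of the 24th IEEE Real-Time Systems Symposium*, 2003.

## A Proof of Lemma 1

Fix $j$. For a path $z$ of length $j$, put $D(z):=\sum_{i<j}\lambda^{j-i}|d_i|$. By (P1), the set $\mathcal S$ of such paths with
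$$|z|=1\qquad\text{and}\qquad|x_j|\ge2k\rho^j|x_0|$$
is compact.

The function $D$ does not vanish on $\mathcal S$. Indeed, if $D(z)=0$, then all inputs are zero, and the hypothesis and (P2) give $|x_i|\le k\rho^i|x_0|$ for all $i\le j$. For $z\in\mathcal S$, the case $i=j$ forces $x_0=0$. Then $z=0$, contradicting $|z|=1$.

Hence there is $\gamma_j>0$ with $\gamma_jD(z)\ge1\ge|x_j|$ on $\mathcal S$. It follows that every path of length $j$ satisfies
$$|x_j|\le2k\rho^j|x_0|+\gamma_jD(z),\tag{7}$$
since either $|x_j|\le2k\rho^j|x_0|$, or else $z/|z|\in\mathcal S$ and so $|x_j|\le\gamma_jD(z)$.

Choose $N\ge1$ with $2k\rho^N\le\lambda^N$, and let $\gamma:=\max_{j\le N}\gamma_j$. For $j\le N$, (7) implies (4). For $j>N$, apply (7) to the last $N$ steps of the path, as (P2) permits:
$$|x_j|\le\lambda^N|x_{j-N}|+\gamma\sum_{i=j-N}^{j-1}\lambda^{j-i}|d_i|.$$
Substituting (4) for $x_{j-N}$, which holds by induction, gives (4) for $x_j$. ∎

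## B Proof of Theorem 1

Set
$$H:=1+h,\qquad\rho:=\mathrm e^{-a_0H},\qquad\lambda:=\mathrm e^{-aH},\qquad c:=\mathrm e^{|\bar A|h}\max\{1,|\bar B|\},$$
so that $\rho<\lambda<1$. Any path with zero inputs comes from a solution with $\delta\equiv0$, $\tau(0,0)=0$ and $\chi(ih,i)=x_i$. GES at the point $(jh,j)$ gives $|x_j|\le k\rho^j|x_0|$, where $k$ is the GES constant. Thus Lemma 1 applies and provides $\gamma$.

**The convolution estimate.** Take any solution, and let $r_j:=\int_{\mathcal I_j}|\delta|\,\mathrm d\mu$. Note that $\mu(\mathcal I_j)\le H$. Define $x_j:=\chi(t_j,j)$ for $j\ge1$, and $x_0:=\mathrm e^{-\bar A\tau(0,0)}\chi(0,0)$, which accounts for the initial timer value. By variation of constants,
$$\chi(t,j)=\mathrm e^{\bar A\tau(t,j)}x_j+w(t,j),\qquad w(t,j):=\int_{t_j}^t\mathrm e^{\bar A(t-s)}\bar B\,\omega(s,j)\,\mathrm ds.$$
Jumps occur at $\tau=h$. Therefore the $x_j$ and the inputs $d_j:=(w,\nu,\epsilon)(t_{j+1},j)$, taken up to any jump, form a path. Moreover,
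$$|x_0|\le c|\chi(0,0)|,\qquad|d_j|\le c\,r_j,\qquad|\chi(t,j)|\le c(|x_j|+r_j).$$
Combining these bounds with (4), and setting $M:=c^2\max\{2k,\gamma,1\}$, we obtain
$$|\chi(t,j)|\le b_j:=M\Big(\lambda^j|\chi(0,0)|+\sum_{i=0}^j\lambda^{j-i}r_i\Big).\tag{8}$$
Let $G:=MH/(1-\lambda)$.

**ISS.** We have $r_i\le H\|\delta\|_\infty$. Also $t+j\le(j+1)H$, so $\lambda^{j+1}\le\mathrm e^{-a(t+j)}$. Then (8) gives
$$|\chi(t,j)|\le\frac M\lambda\,\mathrm e^{-a(t+j)}|\chi(0,0)|+G\|\delta\|_\infty,$$
which implies (5) for any $g\ge2\max\{M/\lambda,\,G\}$.

**$\mathcal L_p$ stability.** If the domain has finitely many pieces, extend the sequence $r$ by zeros. Hölder's inequality on each piece gives $\|r\|_{\ell^p}\le H^{1-1/p}\|\delta\|_p$. The sequence $b$ is the convolution of $(\lambda^j)_{j\ge0}$ with $M(|\chi(0,0)|+r_0,\,r_1,\,r_2,\dots)$. The triangle inequality in $\ell^p$ therefore yields
$$\|\chi\|_p\le H^{1/p}\|b\|_{\ell^p}\le\frac{MH^{1/p}}{1-\lambda}\big(|\chi(0,0)|+\|r\|_{\ell^p}\big)\le G\big(|\chi(0,0)|+\|\delta\|_p\big).$$
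Finally, $|\psi|\le|C_{\rm p}||\chi|+|\delta|$, so (6) holds for any $g\ge|C_{\rm p}|G+1$. Taking the larger of the two lower bounds on $g$ completes the proof. ∎
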